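\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\eop}{{\hfill $\Box$}\medskip}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bn}{{\bf n}}
\newcommand{\bN}{{\bf N}}
\newcommand{\bX}{{\bf X}}
\newcommand{\cF}{{\cal F}}
\newcommand{\Yl}{\underline{Y}}
\newcommand{\Yu}{\overline{Y}}

\title{\Large\bf A Sharp Stability Threshold for Polling Systems\\ under Affine Markovian Switching Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a single server that polls $K\ge2$ queues cyclically. Arrivals are Poisson, the total load is below one, and the service and switching times are positive with finite means. A visit passes through finitely many phases. Each phase ends when an affine comparison of the visited queue with the other queues is met, and an interrupted service restarts with a fresh duration. We attach to such a policy an index $r$ that depends only on its slopes, and prove that the system is stable if $r<1$ and transient if $r>1$. For the two-queue, two-phase policies of Avrachenkov, Das, Kavitha and Singh, this enlarges the known stable class, removes an auxiliary assumption, and supplies a converse. For their policies with $r=1$ we give drift conditions, which decide between stability, null recurrence and transience whenever the critical slope is rational. For irrational critical slopes the conditions are only proved sufficient. Finally, for $r<1$ we prove that the stationary mean queue lengths are finite if the service and switching times have finite variances.
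\end{abstract}

\section{Introduction}

In a polling system several queues share one server, which loses time whenever it moves between them. Such models describe production lines with setups, signalized intersections and shared communication channels (see \cite{boon}). To control the delay at individual queues, one would like the decision to leave a queue to depend on all the queue lengths. A rule of this kind may switch too often, and a load below one then no longer guarantees stability.

The classical stability results treat disciplines in which the service given during a visit depends on the visited queue alone. The route is periodic in \cite{fricker} and state dependent in \cite{foss96,foss98}. Thresholds on the unattended queue are analyzed in \cite{apy,jolles}, where at least one buffer is finite. For an adaptive rule with three queues, the authors of \cite{chernova} show that stability can depend on the whole service time distribution. In the scheduling literature, Max-Weight is known to lose throughput under switching delays, and rules that persist longer as the backlog grows recover it (see \cite{celik,hsieh}).

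The closest work is that of Avrachenkov, Das, Kavitha and Singh \cite{source}. They introduce an eight-parameter family of two-phase policies for two queues. Their main theorem gives stability when the load is below one and the two slopes of the concluding phases satisfy $\alpha_1^C\alpha_2^C<1$. It also requires an assumption, called R.1, that the mean residuals of the switching functions stay bounded. No converse is given, and finiteness of the stationary mean queue lengths is left as a conjecture.

We locate the boundary of the stable class. For their family it is $\kappa_1\kappa_2=1$, where
\begin{equation}\label{eq:kappa}
\kappa_i:=\min\{|\alpha_i^C|,\ 1/|\alpha_i^B|\},\qquad 1/0:=\infty .
\end{equation}
At any load below one, the system is stable if $\kappa_1\kappa_2<1$ and transient if $\kappa_1\kappa_2>1$. Assumption R.1 is not needed. This is a special case of Theorem \ref{thm:main}, which allows any number of queues and phases. Theorem \ref{thm:crit} treats the two-phase policies on the boundary, where the additive thresholds and the load also matter, and classifies them completely when $\kappa_1$ is rational. Theorem \ref{thm:mom} proves the moment conjecture under finite variances, and shows that it fails if a switching time has infinite variance.

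Like \cite{source}, we observe the system when the server arrives at the first queue. Stability rests on the principle, used in \cite{celik,hsieh}, that long visits make the switching losses negligible. Transience follows from a weighted minimum of the queue lengths that cannot decrease. On the boundary we use the method of induced chains (see \cite{fmm}), applied to a difference of queue lengths, as is done for another polling model in \cite{ppy}. Our proofs use no theorem of \cite{source}.

\section{Polling System and Switching Policies}

The server visits $Q_1,\dots,Q_K$ in cyclic order, where $K\ge2$. Let $\bN(t)=(N_1(t),\dots,N_K(t))$ be the right-continuous vector of queue lengths, and write $|\bn|=\sum_i|n_i|$.

\subsection{A Family of Multi-phase Switching Policies, ${\cal M}$}

A visit to $Q_i$ runs through phases $m=1,\dots,m_i$ in order. Phase $m$ continues as long as $\Pi_{im}(\bN(t))>0$, where
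\begin{equation}\label{eq:Pi}
\Pi_{im}(\bn):=q_{im}n_i-\sum_{j\ne i}p_{imj}n_j-e_{im},\qquad q_{im},p_{imj}\ge0,\quad e_{im}\in\mathbb R .
\end{equation}
Phases may have length zero. The server leaves when the last phase ends. The family ${\cal M}$ consists of the policies whose coefficients satisfy the following.
\begin{itemize}
\item[\bf A.1] Each queue has a phase with $q_{im}>0$.
\item[\bf A.2] If $q_{im}=0$, then $p_{imj}>0$ for all $j\ne i$.
\item[\bf A.3] If $p_{imj}=0$ for all $j\ne i$, then $e_{im}\ge0$ (otherwise the phase would never end).
\end{itemize}
The \textit{index} of a policy is
\begin{equation}\label{eq:r}
r:=\max\Big\{t\ge0:\ \mbox{some } \bx\in\mathbb R_+^K \mbox{ with } |\bx|=1 \mbox{ has } t\,q_{im}x_i\le\sum_{j\ne i}p_{imj}x_j \mbox{ for all } i,m\Big\}.
\end{equation}
The set in \eqref{eq:r} contains $0$, is bounded by A.1, and is closed by compactness. Whether it contains a given $t$ is a linear feasibility problem.

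\subsection{Arrival, Service and Switching Processes}

Arrivals to $Q_i$ form a Poisson process $\Lambda_i$ of rate $\lambda_i>0$. The switching times out of $Q_i$ are i.i.d.\ and positive, with finite mean $s_i$. The successive service attempts at $Q_i$ have i.i.d.\ positive durations $J_{i1},J_{i2},\dots$ with finite mean $1/\mu_i$. All these inputs are independent.

As in \cite{source}, an attempt in progress when the server leaves is lost, and the next visit uses a fresh duration. A change of phase does not interrupt service. The server idles only when the policy keeps it at an empty queue. \textit{We put $\rho_i:=\lambda_i/\mu_i$ and assume throughout that $\rho:=\sum_i\rho_i<1$.}

\section{Some Classes of Policies}

\subsection{Two-phase Policies of \cite{source}}\label{sec:two}

Let $K=2$ and $j=3-i$. The policies of \cite{source} have non-positive parameters $\alpha_i^B,\alpha_i^C,\beta_i^B,\beta_i^C$, the last two being scaled by a common service rate $\mu$. Put
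$$a_i=-\alpha_i^C,\qquad b_i=-\alpha_i^B,\qquad c_i=-\mu\beta_i^C,\qquad d_i=-\mu\beta_i^B .$$
The beginning and the concluding phase at $Q_i$ end, respectively, when
\begin{equation}\label{eq:BC}
\mbox{(B)}\quad b_in_i+d_i\le n_j,\qquad\qquad \mbox{(C)}\quad n_i\le a_in_j+c_i .
\end{equation}
We denote by ${\cal T}$ the family \eqref{eq:BC} with $a_i,b_i,c_i,d_i\ge0$, and we allow $\mu_1\ne\mu_2$. Conditions A.1--A.3 hold, so ${\cal T}\subset{\cal M}$. The constraints in \eqref{eq:r} reduce to $tx_1\le\kappa_1x_2$ and $tx_2\le\kappa_2x_1$, with $\kappa_i=\min\{a_i,1/b_i\}$ as in \eqref{eq:kappa}. Hence
$$r=\sqrt{\kappa_1\kappa_2}.$$
Thus $r<1$ exactly when at least one of the following holds:
\begin{equation}\label{eq:four}
a_1a_2<1,\qquad a_1<b_2,\qquad a_2<b_1,\qquad b_1b_2>1 .
\end{equation}
The condition of \cite{source} is the first of these four.

\subsection{One-phase Policies for Many Queues}

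Let $A$ be a non-negative matrix with zero diagonal, and let the server leave $Q_i$ as soon as $n_i\le(A\bn)_i$. By the Collatz--Wielandt formula \cite[Ch.~8]{horn}, $r$ is the spectral radius of $A$. For example, if the server leaves when its queue is at most $\gamma$ times the average of the others, then $r=\gamma$.

\section{Random Systems}

Below, $C$ denotes a finite constant that may change from line to line. It may depend on the system and the policy, but not on the initial state.

\subsection{Evolution of the Polling System}

Let $0=\Phi_0<\Phi_1<\cdots$ be the epochs at which the server arrives at $Q_1$. Cycle $k$ has length $\Psi_k:=\Phi_{k+1}-\Phi_k$, and $\bX_k:=\bN(\Phi_k)$ is a Markov chain, called the \textit{Palm chain}. At the start of a cycle, and at a service completion, the law of the future depends only on the queue lengths, the visited queue and the current phase. We call this triple a \textit{configuration}.

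Put $T_\bz:=\inf\{\Phi_k:k\ge1,\ \bX_k=\bz\}$. We call the system
\begin{itemize}
\item \textit{stable} if there is a state $\bz$ with $E_\bx[T_\bz]<\infty$ for all $\bx$;
\item \textit{null recurrent} if there is a state $\bz$ with $P_\bx(T_\bz<\infty)=1$ for all $\bx$, but the Palm chain has no stationary distribution;
\item \textit{transient} if $|\bN(t)|\to\infty$ almost surely from every initial state.
\end{itemize}
Each cycle contains a switch out of $Q_1$, so by Wald's identity the mean number of cycles up to $T_\bz$ is at most $E_\bx[T_\bz]/s_1$. Stability therefore includes positive recurrence of the Palm chain on its unique closed class.

\subsection{Markov Chain at Server Visit Epochs}

Our Lyapunov function is the workload $W(\bn):=\sum_in_i/\mu_i$. When services are not exponential, or the server idles, the mean number of departures in a visit need not be $\mu_i$ times the mean visit length. We therefore count attempts, which gives an inequality valid for all distributions.

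\begin{lem}\label{lem:drift}
{\bf [One cycle]} Start a policy in ${\cal M}$ from a configuration with queue lengths $\bx$. Let $\Psi$ be the end of the current cycle, $\Gamma_i$ the number of attempts begun at $Q_i$ before $\Psi$, and $U:=\sum_i\Gamma_i/\mu_i$.

(a) We have
\begin{equation}\label{eq:drift}
E[\Psi]\le E[U]+C,\qquad E[W(\bN(\Psi))]+(1-\rho)E[U]\le W(\bx)+C .
\end{equation}
In particular, $E[\Psi+|\bN(\Psi)|]\le C(1+|\bx|)$.

(b) For each configuration, $P(\bN(\Psi)=\bz)>0$ whenever all coordinates of $\bz$ are large enough. Also, $\limsup_k\min_iN_i(\Phi_k)=\infty$ almost surely.
\end{lem}

The proofs of all results in this section are given in the Appendix.

\begin{thm}\label{thm:main}
{\bf [Stability threshold]} Let $\rho<1$, and consider a policy in ${\cal M}$ with index $r$.

(i) If $r<1$, the system is stable. The Palm chain has a unique stationary distribution $\nu$, and $\nu$ has finite mean. There is $\theta<1$ such that
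$$\big|E_\bx[\varphi(\bX_k)]-\nu(\varphi)\big|\le C(1+|\bx|)\,\theta^k\quad\mbox{whenever } |\varphi(\bn)|\le1+|\bn| \mbox{ for all } \bn .$$

(ii) If $r>1$, the system is transient. From every initial state, $\liminf_{t\to\infty}N_i(t)/t>0$ almost surely for at least two queues $i$.
\end{thm}

When $r<1$, a large backlog is far from meeting at least one of the exit conditions, so the cycle is long. When $r>1$, there is a set of queues in which the server skips whichever is shortest, in a weighted sense, once all of them are long.

For ${\cal T}$, part (i) gives stability under any of the inequalities \eqref{eq:four}. For instance, $b_1=b_2=2$ is stable whatever the concluding phases are. Part (i) and Lemma \ref{lem:drift}(a) also bound the mean queue lengths at switching epochs uniformly in $k$. So assumption R.1 of \cite{source} holds automatically when $r<1$.

\subsection{Critical Two-phase Policies}

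Consider now a policy in ${\cal T}$ with $\kappa_1\kappa_2=1$. Define
$$h_i:=\begin{cases}c_i&\mbox{if } a_ib_i<1,\\ -d_i/b_i&\mbox{if } a_ib_i\ge1,\end{cases}\qquad \kappa:=\kappa_1,\qquad \ell:=h_1,\qquad u:=-\kappa h_2 .$$
We describe the state by the imbalance $Y:=N_1-\kappa N_2$ and the level $L:=\min\{N_1,\kappa N_2\}$.

\begin{lem}\label{lem:red}
There is $n_0$ such that, while $|\bN|>n_0$, the server does not idle, leaves $Q_1$ at the first moment when $Y\le\ell$, and leaves $Q_2$ at the first moment when $Y\ge u$.
\end{lem}

The \textit{saturated system} follows the rule of Lemma \ref{lem:red} in every state. Its server never idles and its queue lengths may become negative. Let $Y_k$ and $L_k$ be the values of $Y$ and $L$ at the start of its cycle $k$. Then $\{Y_k\}$ is a Markov chain on $\mathbb G:=\mathbb Z+\kappa\mathbb Z$. Since $L=\kappa N_2+\min\{Y,0\}$, the law of $L_{k+1}-L_k$ given the past depends only on $Y_k$. Define
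$$\overline v:=\limsup_{k\to\infty}\frac1k\sup_{y\in\mathbb G}E_y[L_{k+1}-L_1],\qquad
\underline v:=\liminf_{k\to\infty}\frac1k\inf_{y\in\mathbb G}E_y[L_{k+1}-L_1].$$

\begin{thm}\label{thm:crit}
{\bf [Critical policies]} Let $\rho<1$, and consider a policy in ${\cal T}$ with $\kappa_1\kappa_2=1$.

(i) If $\overline v<0$, the system is stable.

(ii) If $\underline v>0$, the system is transient.

(iii) If $\kappa$ is rational, then $\{Y_k\}$ has a unique stationary distribution $\varpi$, and $\overline v=\underline v=v:=E_\varpi[L_1-L_0]$. The system is stable if $v<0$, null recurrent if $v=0$, and transient if $v>0$.
\end{thm}

\textit{In particular, for $\rho<1$, a policy in ${\cal T}$ with rational slopes is stable if and only if either $\kappa_1\kappa_2<1$, or $\kappa_1\kappa_2=1$ and $v<0$.}

The criterion is more explicit for exponential services. Let $\Yl_k$ and $\Yu_k$ be the values of $Y$ when the saturated server leaves $Q_1$ and $Q_2$ in cycle $k$. Let $\xi_{ik}$ be the change of $Y$ during the switch out of $Q_i$ in that cycle. These changes are independent and integrable, and we write $\xi_i$ for a generic copy. Put $\Delta:=\max\{1,\kappa\}$.

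\begin{cor}\label{cor:exp}
{\bf [Exponential services]} In Theorem \ref{thm:crit}, let the service times be exponential. Put $w:=u-\ell$, $\delta:=\lambda_1-\kappa\lambda_2$ and
$$w^*:=\delta s_1+(\kappa\mu_2+\delta)\frac{\rho_2(s_1+s_2)}{1-\rho}.$$
For every $\kappa$, the system is stable if $w>w^*$, and transient if
$$w+2\Delta+E[(\xi_1-w)^+]+E[(-\xi_2-w)^+]<w^* .$$
For rational $\kappa$, the drift $v$ has the same sign as $w^*-E_\varpi[\Yu_0-\Yl_0]$.
\end{cor}

\subsection{Time Stationarity}

A stable system regenerates whenever a cycle starts in $\bz$, and the regeneration period has finite mean. The ergodic theorem for regenerative processes \cite[Ch.~VI]{asmussen} gives, almost surely,
\begin{equation}\label{eq:avg}
\bar N_i:=\lim_{t\to\infty}\frac1t\int_0^tN_i(t')\,dt'=\frac{E_\nu\big[\int_0^{\Psi_0}N_i(t)\,dt\big]}{E_\nu[\Psi_0]}\in[0,\infty].
\end{equation}
It is conjectured in \cite[Sec.~V]{source} that $\bar N_i<\infty$ when $\alpha_1^C\alpha_2^C<1$.

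\begin{thm}\label{thm:mom}
{\bf [Stationary means]} Let $\rho<1$, and consider a policy in ${\cal M}$ with $r<1$. If all service and switching times have finite variance, then $\bar N_i<\infty$ for every $i$. If some switching time has infinite variance, then $\bar N_i=\infty$ for every $i$.
\end{thm}

\section{An Explicit Illustration}

Take two queues with a common arrival rate $\lambda$, exponential services of rate $\mu>2\lambda$, and exponential switching times of mean $s_0$. The server leaves as soon as the other queue is longer than its own by at least $d\in\{0,1,2,\dots\}$. This is the critical policy with $a_i=b_i=1$, $c_i=0$ and $d_i=d$. Let $\zeta\in(0,1)$ solve $\zeta=\lambda s_0(1-\zeta)^2$, and put
$$\omega:=\frac{(1+\zeta)\,\zeta^{2d+1}}{(1-\zeta)\,[(1+\zeta)^2+\zeta^{2d+1}]},\qquad \rho_c:=1-\frac{\lambda s_0}{d+\omega}.$$

\begin{prop}\label{prop:ex}
This system is stable if $\rho<\rho_c$, null recurrent if $\rho=\rho_c$, and transient if $\rho>\rho_c$.
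\end{prop}

The calculation is at the end of the Appendix. Since $\rho_c$ does not involve $\mu$, all three behaviors occur as $\mu$ varies, provided $\rho_c>0$. For example, let $\lambda s_0=2$, so that $\zeta=1/2$. For $d\le1$ the system is transient however fast the server works. For $d=2$ and $d=3$ the critical loads are $3/149$ and $146/435$.

\section{Future Directions}

Two parts of the boundary $r=1$ are not settled here. For two-phase policies with irrational $\kappa$, we have not proved that $\underline v=\overline v$, and Theorem \ref{thm:crit} says nothing when $\underline v\le0\le\overline v$. The difficulty is that $\mathbb G$ is then dense, and our regeneration argument for $\{Y_k\}$ does not apply. We have also not treated the critical policies in ${\cal M}\setminus{\cal T}$, in particular those with three or more queues.

\section{Conclusion}

At loads below one, a policy in ${\cal M}$ is stable when its index is below one and transient when its index is above one. Away from $r=1$, the additive thresholds and the distributions play no role. For two-phase policies the index involves all four slopes. On their boundary the load matters as well, and for a rational critical slope the outcome is decided by the sign of a single stationary drift.

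\section*{Appendix}

We use Wald's identities and two standard facts about random walks with integrable steps (see \cite{asmussen,gut}). A walk with positive drift passes level $d\ge0$ in a mean number of steps at most $C(1+d)$. A non-degenerate walk with zero drift has lower limit $-\infty$ almost surely.

We also use Harris' theorem in the form of \cite[Theorems 1.2 and 3.2]{hairer}. Suppose that a Markov kernel $P$ and a function $W\ge0$ satisfy $PW\le(1-\gamma)W+C$ with $\gamma\in(0,1)$. Suppose also that, on each sublevel set of $W$, the measures $P(\bx,\cdot)$ dominate a common non-zero measure. Then $P$ has a unique invariant law $\nu$, we have $\nu(W)<\infty$, and $P^k\to\nu$ geometrically in the operator norm associated with $\sup|\varphi|/(1+W)$.

\medskip\noindent
{\bf Proof of Lemma \ref{lem:drift}:} (a) By A.3 there is an integer $n^\circ\ge1$ with $n^\circ\sum_{j\ne i}p_{imj}+e_{im}\ge0$ for all $i,m$. Let $\sigma_i$ be the time from the beginning of the visit to $Q_i$ until every other queue has received $n^\circ$ arrivals. For the visit in progress we count from time $0$, and we put $\sigma_i=0$ if $Q_i$ is not visited before $\Psi$. The $\sigma_i$ have bounded second moments.

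Once $\sigma_i$ has elapsed, an empty $Q_i$ makes every $\Pi_{im}$ non-positive, which ends the visit. So the time spent switching or idling before $\Psi$ is at most $R:=\sum_i(S_i+\sigma_i)$, where $S_i$ is the next switching time out of $Q_i$. Note that $E[R]\le C$.

We do not yet know that $\Psi<\infty$. Put $\Psi^t:=\min\{\Psi,t\}$, and define $\Gamma_i^t$ and $U^t$ with $\Psi^t$ in place of $\Psi$. At most one attempt per queue is not completed by $\Psi^t$. Hence $E[\Gamma_i^t]\le x_i+\lambda_it+1$, and
\begin{equation}\label{eq:path}
\Psi^t\le\sum_i\sum_{n\le\Gamma_i^t}J_{in}+R,\qquad
W(\bN(\Psi^t))\le W(\bx)+\sum_i\frac{\Lambda_i(\Psi^t)}{\mu_i}-U^t+C .
\end{equation}
The event $\{\Gamma_i^t\ge n\}$ is decided by the time the $n$-th attempt begins, so it is independent of $J_{in}$. The first inequality therefore gives $E[\Psi^t]\le E[U^t]+C$. Since $E[\Lambda_i(\Psi^t)]=\lambda_iE[\Psi^t]$, the second gives
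$$E[W(\bN(\Psi^t))]+(1-\rho)E[U^t]\le W(\bx)+C .$$
Let $t\to\infty$. Monotone convergence shows that $U$ and $\Psi$ are integrable, and Fatou's lemma gives \eqref{eq:drift}. It follows that \eqref{eq:path} also holds with $t=\infty$.

(b) The vector of arrivals during the last switch of a cycle is independent of the state at which that switch begins. It takes every value in $\mathbb Z_+^K$ with positive probability, which gives the first claim. These vectors are i.i.d.\ over the cycles, which gives the second. \eop

\noindent
{\bf Proof of Theorem \ref{thm:main}:} (i) Since $t=1$ is infeasible in \eqref{eq:r}, the continuous function $\max_{i,m}\{q_{im}x_i-\sum_{j\ne i}p_{imj}x_j\}$ is positive on the unit simplex. Let $\eta>0$ be its minimum there. For every state $\bx$, some pair $(i,m)$ then has $\Pi_{im}(\bx)\ge\eta|\bx|-C$.

Consider a cycle that starts in $\bx$. When that phase ends we have $\Pi_{im}(\bN)\le0$, and each arrival or departure changes $\Pi_{im}$ by a bounded amount. Therefore, on every sample path,
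\begin{equation}\label{eq:long}
|\bx|\le C\Big(1+U+\sum_i\Lambda_i(\Psi)\Big).
\end{equation}
Taking expectations and using \eqref{eq:drift} gives $|\bx|\le C(1+E[U])$. Substituting this back into \eqref{eq:drift}, we obtain $\gamma\in(0,1)$ and $n_0$ such that
\begin{align}
E_\bx[W(\bX_1)]&\le(1-\gamma)W(\bx)+C &&\mbox{for all }\bx,\label{eq:geo}\\
E_\bx[W(\bX_1)]&\le W(\bx)-\tfrac12(1-\rho)E_\bx[\Psi_0] &&\mbox{for } |\bx|>n_0.\label{eq:time}
\end{align}
Sum \eqref{eq:time} over the cycles preceding the first one that starts with $|\bX_k|\le n_0$. The mean time until that cycle is at most $2W(\bx)/(1-\rho)$, and stability follows from Lemma \ref{lem:ret} below.

The sublevel sets of $W$ are finite. By Lemma \ref{lem:drift}(b), the states of such a set have a common one-step successor. Harris' theorem and \eqref{eq:geo} now give the remaining claims.

\smallskip
(ii) Let $\bx^*$ be feasible in \eqref{eq:r} for $t=r$, and let $I$ be its support. By A.1, for each $i\in I$ there is another index $j\in I$. Moreover,
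\begin{equation}\label{eq:strict}
\sum_{j\ne i}p_{imj}x_j^*>q_{im}x_i^*\qquad\mbox{for all } i\in I \mbox{ and all } m .
\end{equation}
This follows from $r>1$ if $q_{im}>0$, and from A.2 if $q_{im}=0$.

Put $G(\bn):=\min_{i\in I}n_i/x_i^*$, so that $n_j\ge G(\bn)x_j^*$ for every $j$. If $i\in I$ and $(n_i-1)/x_i^*\le G(\bn)+1$, then
$$\Pi_{im}(\bn)\le C-G(\bn)\Big(\sum_{j\ne i}p_{imj}x_j^*-q_{im}x_i^*\Big).$$
By \eqref{eq:strict} there is $G_0$ such that the right side is non-positive for all $i\in I$ and all $m$ when $G(\bn)\ge G_0$. The server cannot be serving $Q_i$ in such a state. Thus a completion at $Q_i$, $i\in I$, from a state $\bn$ with $G(\bn)\ge G_0$ leaves
\begin{equation}\label{eq:after}
N_i/x_i^*>G(\bn)+1 .
\end{equation}
By Lemma \ref{lem:drift}(b), $G(\bN(t))$ reaches $G_0$ almost surely. By \eqref{eq:after} it never decreases afterwards.

Let $(t,t']$ be a later interval in which every queue in $I$ receives an arrival, and let $i\in I$. If $Q_i$ has no completion in the interval, then $N_i/x_i^*$ has increased by at least $1/x_i^*\ge1$. Otherwise, apply \eqref{eq:after} to its last completion. In both cases $N_i(t')/x_i^*\ge G(\bN(t))+1$. So $G$ increases by at least one over each such interval. The successive shortest intervals of this kind have i.i.d.\ lengths of finite mean. By the strong law, $\liminf_tG(\bN(t))/t>0$. \eop

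\begin{lem}\label{lem:ret}
For some $n_0$, let $\cF:=\{\bn\in\mathbb Z_+^K:|\bn|\le n_0\}$ and $T:=\inf\{t\ge0:\bN(t)\in\cF\}$. If $P_\bx(T<\infty)=1$ for all $\bx$, then some $\bz$ has $P_\bx(T_\bz<\infty)=1$ for all $\bx$. If $E_\bx[T]\le C(1+|\bx|)$ for all $\bx$, the system is stable.
\end{lem}

\noindent{\it Proof:} Either $T=0$, or $T$ is a service completion. So the system is in one of finitely many configurations at time $T$. By Lemma \ref{lem:drift}, there are $\bz$ and $\varepsilon>0$ such that, from each of them, the current cycle ends in $\bz$ with probability at least $\varepsilon$. The remaining length of that cycle and the size of its final state have bounded means.

Divide the evolution into trials. A trial starts at the beginning of a cycle, waits for $\cF$, and then completes the current cycle. The number $D$ of trials up to the first one that ends in $\bz$ satisfies $P(D\ge n)\le(1-\varepsilon)^{n-1}$. This proves the first claim.

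Let $\bx^{(n)}$ be the initial state of trial $n$. Under the second hypothesis, the conditional mean duration of that trial is at most $C(1+|\bx^{(n)}|)$. For $n\ge2$,
$$E[1+|\bx^{(n)}|;\,D\ge n]\le E[1+|\bx^{(n)}|;\,D\ge n-1]\le C\,P(D\ge n-1).$$
Summing over $n$ gives $E_\bx[T_\bz]<\infty$. \eop

\noindent
{\bf Proof of Lemma \ref{lem:red}:} Since $\kappa\kappa_2=1$, the claimed exit condition at $Q_i$ is $n_i\le\kappa_in_j+h_i$. If $a_ib_i\ge1$, this is condition (B) of \eqref{eq:BC}. It implies $n_i\le n_j/b_i\le a_in_j$, and hence (C). So the concluding phase has length zero.

If $a_ib_i<1$, the claimed condition is (C), and the visit cannot end before it holds. When it holds, $|\bn|\le(1+a_i)n_j+c_i$, so $n_j$ is large if $n_0$ is. Then
$$b_in_i+d_i\le a_ib_in_j+b_ic_i+d_i\le n_j .$$
Thus (B) holds too, and the visit ends.

Finally, $\kappa_i>0$. So the exit condition holds when $n_i=0$ and $n_j$ is large, which excludes idling. \eop

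\begin{lem}\label{lem:sat}
The saturated system has the following properties.

(a) $L\ge L_k-C$ throughout cycle $k$, including at its end.

(b) For $k\ge0$,
\begin{equation}\label{eq:Y}
u\le\Yu_k\le\max\{u+\Delta,\ \ell+\xi_{1k}\},\qquad \min\{\ell-\Delta,\ u+\xi_{2k}\}\le\Yl_{k+1}\le\ell .
\end{equation}
In particular, $\sup_yE_y|Y_1|<\infty$.

(c) $E_y[\Psi_0+|L_1-L_0|]\le C(1+|y|)$. The laws of $L_{k+1}-L_k$, over all $k\ge1$ and all initial values $y$, are uniformly integrable.

(d) For every stopping time $\sigma$ of the sequence of cycles,
$$E_y\Big[\sum_{k<\sigma}(\Psi_k+|L_{k+1}-L_k|)\Big]\le C(1+|y|+E_y[\sigma]).$$
\end{lem}

\noindent{\it Proof:} (a) During a visit to $Q_1$, $N_2$ does not decrease, and every completion leaves $N_1>\kappa N_2+\ell-1$. So $L$ stays above its value at the start of the visit minus $|\ell|+1$. During a visit to $Q_2$, $N_1$ does not decrease, and every completion leaves $\kappa N_2>N_1-u-\kappa$. During switches $L$ does not decrease.

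(b) The jumps of $Y$ have size at most $\Delta$. A visit to $Q_2$ starts from $\Yl_k+\xi_{1k}\le\ell+\xi_{1k}$. It either has length zero or ends in $[u,u+\Delta)$. Visits to $Q_1$ are symmetric. Finally, $Y_1=\Yu_0+\xi_{20}$.

(c) Imagine that a visit is prolonged forever. The values of $Y$ at completions form a random walk with integrable steps. Their mean is $(\lambda_1-\mu_1-\kappa\lambda_2)/\mu_1<0$ at $Q_1$, and $(\lambda_1+\kappa\mu_2-\kappa\lambda_2)/\mu_2>0$ at $Q_2$. A visit that starts at distance $d$ from its exit region is over by the time this walk has moved by $d$ in the direction of its drift.

Let $Z(d)$ be that time plus the number of arrivals during it. Then $Z(\cdot)$ is non-decreasing and independent of the past, and $E[Z(d)]\le C(1+d)$. In cycle $0$, the two distances are at most $C+|y|+|\xi_{10}|$. In later cycles, \eqref{eq:Y} bounds each distance by $C$ plus the absolute changes of $Y$ in the two preceding switches. This bound has a fixed integrable law.

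So from cycle $1$ onwards, the number of arrivals in each visit and in each switch is stochastically dominated by a fixed integrable variable. Both claims follow, because $L_{k+1}-L_k$ lies between $-C$ and $\Delta$ times the number of arrivals in cycle $k$.

(d) The term $k=0$ is covered by (c). By (c) and then (b), the term $k\ge1$ is at most
$$C\,E_y[1+|Y_k|;\,\sigma>k]\le C\,E_y[1+|Y_k|;\,\sigma>k-1]\le C\,P_y(\sigma>k-1).$$
Summing over $k$ completes the proof. \eop

\noindent
{\bf Proof of Theorem \ref{thm:crit}:} Define $\cF$ and $T$ as in Lemma \ref{lem:ret}, with $n_0$ from Lemma \ref{lem:red}. Run the original and the saturated system from the same state $\bx$ with the same inputs. Their queue lengths agree on $[0,T]$. Let $\tau:=\min\{n\ge1:\Phi_n>T\}$, which is the same for both systems.

Let $P$ be the kernel of $\{Y_k\}$ and $g(y):=E_y[L_1-L_0]$. By Lemma \ref{lem:sat}, $-C\le g(y)\le C(1+|y|)$ and $Pg$ is bounded. Also $E_y[L_{k+1}-L_1]=\sum_{l=1}^kP^lg(y)$.

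\smallskip
(i) Fix $k$ and $\varepsilon>0$ with $\frac1k\sum_{l=1}^kP^lg\le-\varepsilon$ on $\mathbb G$. The function $f:=\sum_{l=0}^{k-1}(1-l/k)P^lg$ satisfies
$$-C\le f(y)\le C(1+|y|),\qquad g+Pf-f=\frac1k\sum_{l=1}^kP^lg\le-\varepsilon .$$
Hence $L_n+f(Y_n)+\varepsilon n$ is a supermartingale. For $n<\tau$ the two systems agree at $\Phi_n$, so $L_n\ge0$. Lemma \ref{lem:sat}(a) then gives $L_{n\wedge\tau}\ge-C$ for all $n$. Optional stopping yields $E_\bx[\tau]\le C(1+|\bx|)$. By Lemma \ref{lem:sat}(d), $E_\bx[T]\le C(1+|\bx|)$, and Lemma \ref{lem:ret} gives stability.

\smallskip
(ii) Let $C_0$ be the constant of Lemma \ref{lem:sat}(a). Fix $k$ with $E_y[L_{k+1}-L_1]\ge C_0+2$ for all $y$. By uniform integrability there is $M$ such that
$$D:=\min\{L_{k+1}-L_1,\ M\}-C_0$$
has mean at least $1$ for all $y$. This variable is bounded uniformly in $y$, and $D\le L_{k+1}-L_0$. So for some small $\eta>0$ we have $E_y[e^{-\eta(L_{k+1}-L_0)}]\le1$ for all $y$. Thus $\exp(-\eta L_{n(k+1)})$, $n\ge0$, is a supermartingale. The maximal inequality and Lemma \ref{lem:sat}(a) give
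\begin{equation}\label{eq:escape}
P_\bx\big(L(t)\le b\mbox{ for some } t\big)\le Ce^{-\eta(L_0-b)} .
\end{equation}
Since $L\le n_0$ on $\cF$, the bound \eqref{eq:escape} also holds for the original system when $b\ge n_0$. By Lemma \ref{lem:drift}(b), that system almost surely starts cycles at arbitrarily high levels. Apply \eqref{eq:escape} at the first cycle that starts above level $b'$, and let $b'\to\infty$. This shows that $L(t)>b$ eventually, almost surely. As $b\ge n_0$ is arbitrary, $L(t)\to\infty$.

\smallskip
(iii) Now $\mathbb G$ is a lattice. Choose a vector $\bn^*$ of positive integers with $n_1^*=\kappa n_2^*$. Adding multiples of $\bn^*$ shows that every element of $\mathbb G$ has the form $n_1-\kappa n_2$ with integers $n_1,n_2\ge0$. So $\xi_2$ takes every value in $\mathbb G$ with positive probability.

By \eqref{eq:Y}, $\Yu_0$ lies in a fixed finite set with probability at least $1/2$, whatever $y$ is. Hence $\inf_yP(y,0)>0$. By Doeblin's theorem there is a unique stationary law $\varpi$, and $P^l(y,\cdot)\to\varpi$ in total variation, uniformly in $y$. The mean hitting time of $0$ is bounded in $y$. Lemma \ref{lem:sat}(b) shows that $\varpi$ has finite mean. Since $Pg$ is bounded, $P^lg\to\varpi(g)=v$ uniformly. Thus $\overline v=\underline v=v$, and only the case $v=0$ remains.

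Let $v=0$. The increments of $L_k$ over the successive excursions of $\{Y_k\}$ from $0$ are i.i.d. They are integrable by Lemma \ref{lem:sat}(d), with mean $v/\varpi(\{0\})=0$. They are non-degenerate, because $\bn^*$ extra arrivals in the last switch change $L$ and leave $Y$ unchanged. Therefore $\liminf_kL_k=-\infty$. The original system has $L\ge0$, so $T<\infty$ almost surely. By Lemma \ref{lem:ret}, some state $\bz$ is reached almost surely from every state.

Suppose that the Palm chain has a stationary distribution. Then $\bz$ is positive recurrent. By Lemma \ref{lem:drift}(b), so is $\bx=j\bn^*$ for every large integer $j$. The excursions of the original system from $\bx$ are i.i.d.\ and contain a finite mean number of cycles. Each enters $\cF$ with positive probability, since $T<\infty$. Hence $E_\bx[\tau]<\infty$.

The saturated system started at $\bx$ has $Y_0=0$. Put $\sigma:=\min\{n\ge\tau:Y_n=0\}$. The number of excursions of $\{Y_k\}$ completed by $\sigma$ is a stopping time for the sequence of excursions, and is at most $\tau$. Wald's identity gives
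\begin{equation}\label{eq:wald}
E_\bx[L_\sigma]=L_0=jn_1^* .
\end{equation}
On the other hand, the configuration at time $T$ belongs to a finite set that does not depend on $j$. The estimates in the proof of Lemma \ref{lem:sat}, applied to the rest of that cycle, give $E_\bx[|L_\tau|+|Y_\tau|]\le C$. Lemma \ref{lem:sat}(d), applied to the hitting time of $0$, then gives $E_\bx|L_\sigma|\le C$, with $C$ independent of $j$. This contradicts \eqref{eq:wald} for large $j$. So the system is null recurrent. \eop

\noindent
{\bf Proof of Corollary \ref{cor:exp}:} Consider cycles $1,\dots,k$ of the saturated system started at $y$. Let $t_i$ be the mean total time spent at $Q_i$ in these cycles. With exponential services, the mean change of $N_i$ over them is $\lambda_i(t_1+t_2+ks_1+ks_2)-\mu_it_i$.

We use the Lyapunov function of \cite{source}, in the form $V(\bn):=\rho_2n_1/\mu_1+(1-\rho_1)n_2/\mu_2$. Its mean change is
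$$k\rho_2(s_1+s_2)-(1-\rho)t_2 .$$
The drift of $Y$ is $\delta$ during a switch and $\kappa\mu_2+\delta>0$ during a visit to $Q_2$. Hence
$$H_k:=\sum_{n=1}^kE_y[\Yu_n-\Yl_n]=k\delta s_1+(\kappa\mu_2+\delta)t_2 .$$
Finally, $|V-c_0L|\le C|Y|$ with $c_0:=\rho_2/\mu_1+(1-\rho_1)/(\kappa\mu_2)>0$. Eliminating $t_2$ and using Lemma \ref{lem:sat}(b), we get
$$c_0\,E_y[L_{k+1}-L_1]=\frac{1-\rho}{\kappa\mu_2+\delta}\,(kw^*-H_k)+O(1),$$
uniformly in $k$ and $y$. By \eqref{eq:Y},
$$w\le H_k/k\le w+2\Delta+E[(\xi_1-w)^+]+E[(-\xi_2-w)^+].$$
The first two claims follow from Theorem \ref{thm:crit}(i) and (ii). For the last, average over $y$ with respect to $\varpi$, divide by $k$, and let $k\to\infty$. \eop

\noindent
{\bf Proof of Theorem \ref{thm:mom}:} Assume finite variances. For a cycle that starts in $\bx$, with the notation of the proof of Lemma \ref{lem:drift}, put
$$\Xi:=1+R+\sum_i|\Lambda_i(\Psi)-\lambda_i\Psi|+\sum_i\Big|\sum_{n\le\Gamma_i}(J_{in}-1/\mu_i)\Big| .$$
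By Wald's second identity, the terms in the two sums have second moments $\lambda_iE[\Psi]$ and ${\rm Var}(J_{i1})E[\Gamma_i]$. Also $E[R^2]\le C$. Hence $E_\bx[\Xi^2]\le C(1+|\bx|)$ by \eqref{eq:drift}.

From \eqref{eq:path} with $t=\infty$ and from \eqref{eq:long}, on every sample path,
$$\Psi+\sum_i\Lambda_i(\Psi)\le C(U+\Xi),\qquad |\bx|\le C(U+\Xi),\qquad W(\bX_1)+(1-\rho)U\le W(\bx)+C\Xi .$$
The last two inequalities give $W(\bX_1)\le(1-\gamma')W(\bx)+C\Xi$ for some $\gamma'\in(0,1)$, and $U\le C(|\bx|+\Xi)$. Square the first of these and use the bound on $E_\bx[\Xi^2]$. Since $(1-\gamma')^2<1-\gamma'$, the terms of lower order can be absorbed, and
$$E_\bx[W(\bX_1)^2]\le(1-\gamma')W(\bx)^2+C .$$
So $\sup_kE_\bx[W(\bX_k)^2]<\infty$, and $\nu(W^2)<\infty$ by Fatou's lemma. Moreover,
$$\int_0^\Psi|\bN(t)|\,dt\le\Psi\Big(|\bx|+\sum_i\Lambda_i(\Psi)\Big)\le C(|\bx|+\Xi)^2 .$$
The numerator in \eqref{eq:avg} is therefore finite.

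Conversely, the arrivals to $Q_i$ during a switch of length $S$ contribute at least $\lambda_iE[S^2]/2$ to that numerator. The denominator is finite, which proves the second claim. \eop

\noindent
{\bf Proof of Proposition \ref{prop:ex}:} Here $\kappa=1$, $u=-\ell=d$ and $w^*=2\lambda s_0/(1-\rho)$. The change $\xi$ of $Y$ during a switch satisfies, for $|z|=1$,
$$E[z^\xi]=\frac1{1+\lambda s_0(2-z-1/z)}=\frac{(1-\zeta)^2}{(1-\zeta z)(1-\zeta/z)},\qquad\mbox{so}\qquad P(\xi=n)=\frac{1-\zeta}{1+\zeta}\,\zeta^{|n|}.$$
Since $Y$ moves by unit steps, a visit of positive length ends exactly at its threshold. By symmetry, the successive overshoots $\ell-\Yl_0,\ \Yu_0-u,\ \ell-\Yl_1,\dots$ form a Markov chain with transition
$$O'=(\xi-2d-O)^+ .$$
This is a non-increasing Lindley recursion, of the type studied in \cite{vlasiou}. The chain jumps to $0$ with probability at least $1/2$ from every state. So it and its two-step chain have the same unique stationary law, and under $\varpi$ both overshoots have this law.

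Put $\phi:=E[\zeta^O]$ in stationarity. For $n\ge1$ we have $P(O=n)=\frac{1-\zeta}{1+\zeta}\zeta^{n+2d}\phi$. Therefore
$$\phi=1-\sum_{n\ge1}(1-\zeta^n)P(O=n)=1-\frac{\zeta^{2d+1}\phi}{(1+\zeta)^2},\qquad E[O]=\frac{\zeta^{2d+1}\phi}{1-\zeta^2}=\omega .$$
Hence $E_\varpi[\Yu_0-\Yl_0]=2d+2\omega$. By Corollary \ref{cor:exp}, $v$ has the sign of $\rho-\rho_c$, and Theorem \ref{thm:crit}(iii) completes the proof. \eop

\begin{table}[ht]\centering
\begin{tabular}{|c|l|}\hline
{\bf Notation}&{\bf Description}\\\hline
${\cal M}$, ${\cal T}$&Multi-phase policies, two-phase policies of \cite{source}\\\hline
$\Pi_{im}$, $r$&Switching function of phase $m$ at $Q_i$, index of the policy\\\hline
$\Phi_k$, $\Psi_k$, $\bX_k$&Start, length and initial state of cycle $k$\\\hline
$\kappa_i$, $h_i$&Effective slope and offset at $Q_i$\\\hline
$Y$, $L$&Imbalance and level\\\hline
$\ell$, $u$&Exit thresholds for $Y$ at $Q_1$ and $Q_2$\\\hline
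$\underline v$, $\overline v$, $v$&Drifts of the saturated level per cycle\\\hline
$\nu$, $\varpi$&Stationary laws of $\{\bX_k\}$ and $\{Y_k\}$\\\hline
\end{tabular}
\caption{Main notation}
\end{table}

\end{document}
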